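# Almost Euclidean, geodesically connected geometries of low-rank tensor manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segre–Veronese manifolds of rank-1 tensors can be warped so that any two points are joined by a minimizing geodesic. For tensors of order $K$, this distorts Euclidean lengths by a factor of order $\sqrt K$. We show that warping is optimal among orthogonally invariant metrics, but that without invariance a distortion of $1+\varepsilon$ suffices. Our construction applies to every connected semialgebraic submanifold of Euclidean space, and hence to the components of the smooth loci of all higher secant varieties. The new metric is conformal to the Euclidean one. Its relative error at distance $t$ from the manifold's boundary can be kept below any continuous, nondecreasing $\omega(t)$ that decays more slowly than every power and satisfies $\int_0^1\sqrt{\omega(t)}\,\mathrm dt/t=\infty$. This integral condition is sharp: for rank-1 tensors of order at least five, with factors of dimension at least two, it is necessary for every Riemannian metric.

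## 1. Introduction

Let $\mathbf k=(k_1,\dots,k_d)$ consist of positive integers, and let $n_1,\dots,n_d\ge2$. The partially symmetric rank-1 tensors of order $K=k_1+\dots+k_d$ with positive coefficient form the *Segre–Veronese manifold*
$$\mathcal S^{\mathbf k}=\{\lambda\,\mathbf u_1^{\otimes k_1}\otimes\cdots\otimes\mathbf u_d^{\otimes k_d}\mid \lambda>0,\ \mathbf u_i\in\mathbb S^{n_i-1}\}.$$
For example, $\mathcal S^{(1)}$ is a punctured Euclidean space and $\mathcal S^{(1,1)}$ consists of the rank-1 matrices.

Following Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven [7], we call a Riemannian manifold *geodesically connected* if every two of its points are joined by a *minimizing* geodesic. Methods for averaging and interpolating manifold-valued data rely on this property. It can fail in the Euclidean geometry of $\mathcal S^{\mathbf k}$, because a minimizing sequence of curves may run into the missing origin. For Segre manifolds this was observed by Swijsen [14].

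The present paper asks how much the Euclidean geometry must be changed to repair this defect. We use two measures of the change:

1. The *distortion* of a metric $g$ is the supremum of $\|v\|_g/\|v\|$ over all nonzero tangent vectors, divided by its infimum.
2. The *relative error* of $g$ at $x$ is the maximum of $\bigl|\|v\|_g/\|v\|-1\bigr|$ over the nonzero tangent vectors at $x$.

### 1.1. Known geodesically connected geometries

The *$\alpha$-warped geometry* of [7] multiplies the lengths of all directions orthogonal to the radial one by $\alpha$. It is geodesically connected if $\alpha<1/\sqrt K$, and it is not if $\alpha\ge2/\sqrt K$. Its distortion must therefore exceed $\sqrt K/2$. At higher rank, warping can fail for every $\alpha$; see Remark 2.3.

The other established approach is to make the manifold complete. Nomizu and Ozeki [12] showed that a conformal factor always achieves this; see [11] for a recent extension to Hilbert manifolds. Complete metrics with computable geodesics were found for fixed-rank positive semidefinite matrices in [15], and for several families of low-rank tensors by Jacobsson [6]. However, the boundary of these manifolds can be reached along curves of finite Euclidean length, so every complete metric on them has infinite distortion.

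Geodesics are also known to avoid singular sets under curvature hypotheses [4, 5]. We make no such hypotheses.

### 1.2. Contributions

Our main result, Theorem 4.3, is that every connected semialgebraic manifold becomes geodesically connected after a smooth conformal change that is arbitrarily close to the identity. For $\mathcal S^{\mathbf k}$, this lowers the distortion from order $\sqrt K$ to $1+\varepsilon$. It gives the same bound for higher secant varieties, for which we know of no earlier general finite bound.

The relative error can even vanish at the boundary, and we determine how fast. Suppose that the error at distance $t$ from the boundary must be at most $\omega(t)$, where $\omega$ is continuous, nondecreasing, and decays more slowly than every power of $t$. Then
$$\int_0^1\sqrt{\omega(t)}\,\frac{\mathrm dt}{t}=\infty \tag{1.1}$$
is sufficient on every connected semialgebraic manifold. By Theorem 5.1, it is necessary on $\mathcal S^{\mathbf k}$ for $K\ge5$. On those manifolds, an error of order $\log^{-p}(1/t)$ is thus attainable precisely when $p\le2$.

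Proposition 2.2 shows that these improvements require giving up symmetry: among orthogonally invariant metrics on $\mathcal S^{\mathbf k}$, the warped ones already approach the least possible distortion. Our geometries are not a computational substitute for those of [6, 7], since we obtain no closed expressions for their geodesics.

The construction lets all routes towards a boundary point, within one local branch of the manifold, merge before they arrive. A shortest path then has no reason to visit that point. This is inspired by the confluence of geodesics in random geometry [8], although no result from that theory is used. The square root in (1.1) appears because turning through a small angle $\theta$ costs a relative length of order $\theta^2$. That principle is familiar from the regularity theory of geodesics in Hölder continuous metrics [10].

### 1.3. Outline

Section 2 treats cones and invariant metrics. Section 3 parameterizes a semialgebraic manifold near its boundary. We construct the new geometries in Section 4 and prove the matching lower bound in Section 5. The semialgebraic details are in Appendix A.

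### Notation

A *semialgebraic manifold* $\mathcal M\subset\mathbb R^N$ is a smooth embedded submanifold that is also a semialgebraic set. Its *boundary* is the closed set $\partial\mathcal M=\overline{\mathcal M}\setminus\mathcal M$, and $\delta(x)$ is the Euclidean distance from $x$ to $\partial\mathcal M$. We assume $\partial\mathcal M\neq\emptyset$, since otherwise $\mathcal M$ is complete and nothing needs repair. On $\mathcal S^{\mathbf k}$, we have $\delta(x)=\|x\|$.

Curves are rectifiable, and $\ell(\gamma)$ denotes length. For a smooth $\rho:\mathcal M\to(0,\infty)$, the metric $\rho^2\langle\cdot,\cdot\rangle$ has length functional $\ell_\rho(\gamma)=\int_\gamma\rho\,\mathrm ds$ and distance $\operatorname{dist}_\rho$. The closed Euclidean ball is $B(b,R)$.

A *gauge* is a continuous, nondecreasing function $\omega:(0,\infty)\to(0,\frac12]$. It is *slow* if $t^{-\beta}\omega(t)\to\infty$ as $t\to0$, for every $\beta>0$. Constant gauges are slow and satisfy (1.1).

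## 2. Invariant geometries of Segre–Veronese manifolds

We first record two length estimates in cones. They show how far the approach of [7] can be taken.

### 2.1. Curves in cones

The cone over a connected Riemannian manifold $(\Sigma,g_\Sigma)$ is $(0,\infty)\times\Sigma$ with the metric $\mathrm d\lambda^2+\lambda^2g_\Sigma$. Let $\gamma$ join two points with radii $\lambda,\mu$ whose projections to $\Sigma$ are at distance $\Theta$. We call $\Theta$ their *angular distance*. The law of cosines for cones [3, Section 3.6] gives
$$\ell(\gamma)^2\ge(\lambda-\mu)^2+4\lambda\mu\sin^2\bigl(\tfrac12\min\{\Theta,\pi\}\bigr). \tag{2.1}$$
The next bound is the calibration associated with Clairaut's relation.

**Lemma 2.1.** *If the least radius along $\gamma$ is $c$, then $\ell(\gamma)>\lambda+\mu+c(\Theta-\pi)$.*

*Proof.* Write $\gamma=(r,\theta)$. By the Cauchy–Schwarz inequality, its speed is at least $\sqrt{1-c^2/r^2}\,|r'|+c\|\theta'\|$. The second term integrates to at least $c\Theta$. On the way from radius $\lambda$ to radius $c$, the first term contributes at least
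$$\int_c^\lambda\sqrt{1-c^2/r^2}\,\mathrm dr=\sqrt{\lambda^2-c^2}+c\arcsin(c/\lambda)-\frac{\pi c}2>\lambda-\frac{\pi c}2.$$
Here we used $\sqrt{1-x^2}+x\arcsin x>1$ for $0<x\le1$. The same holds with $\mu$ in place of $\lambda$. ∎

### 2.2. Warping is optimal among invariant metrics

In its Euclidean geometry, $\mathcal S^{\mathbf k}$ is the cone over the manifold $\Sigma$ of its unit-norm tensors. Let $D$ be the intrinsic diameter of $\Sigma$. We use two results from [7, Sections 2.3 and 4.3]:

- The product of the spheres of radii $\sqrt{k_i}$ is a Riemannian covering of $\Sigma$, and the preimages of a point differ by signs.
- The $\alpha$-warped geometry $\mathrm d\lambda^2+\alpha^2\lambda^2g_\Sigma$ is geodesically connected if $\alpha D<\pi$.

As in [7], two tensors whose corresponding factors are all orthogonal show that
$$D\ge\tfrac\pi2\sqrt K. \tag{2.2}$$

**Proposition 2.2 (Invariant metrics).** *Every geodesically connected Riemannian metric on $\mathcal S^{\mathbf k}$ that is invariant under $\mathrm O(n_1)\times\dots\times\mathrm O(n_d)$ has distortion greater than $D/\pi\ge\sqrt K/2$. The infimum of these distortions is $\max\{1,D/\pi\}$, and it is approached by warped geometries.*

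*Proof.* Let $g$ be such a metric with finite distortion $L$, scaled so that $\|v\|\le\|v\|_g\le L\|v\|$. The group element $(2\mathbf u_i\mathbf u_i^{\mathsf T}-I)_{i=1}^d$ fixes the ray through the tensor with factors $\mathbf u_i$, and it negates all directions tangent to $\Sigma$ there. Radial and spherical directions are therefore $g$-orthogonal. Since the group is transitive on $\Sigma$, we get
$$g=a(\lambda)^2\mathrm d\lambda^2+g_\lambda,\qquad 1\le a\le L,\qquad g_\lambda\ge\lambda^2g_\Sigma.$$
Put $t(\lambda)=\int_0^\lambda a\le L\lambda$. Then $g\ge\mathrm dt^2+t^2L^{-2}g_\Sigma$.

Suppose $L\le D/\pi$, and take $p,q\in\Sigma$ at angular distance $D$. By Lemma 2.1, applied to the last metric, every curve from $p$ to $q$ has $g$-length greater than $2t(1)$. On the other hand, descending radially, crossing at a small radius, and ascending again gives lengths that tend to $2t(1)$. So no minimizing geodesic exists, a contradiction.

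For the last claim, the $\alpha$-warped geometry with $\alpha\le1$ is invariant and has distortion $1/\alpha$. ∎

**Remark 2.3.** No warping parameter works for $n\times n$ matrices of rank $r$ with $2\le r<n$. Take $P_\pm=\operatorname{diag}(1,\dots,1,\pm\varepsilon,0,\dots,0)$, with $r-1$ ones. For small $\varepsilon$, the unique minimizing geodesic between them in the ambient warped space lies in their span and passes through a matrix of rank $r-1$. That matrix can be bypassed at arbitrarily small cost, along a half-circle in the span of $\mathbf e_r\mathbf e_r^{\mathsf T}$ and $\mathbf e_{r+1}\mathbf e_r^{\mathsf T}$. Hence the distance within the rank-$r$ matrices equals the ambient one and is not attained.

## 3. Semialgebraic manifolds near their boundary

Unlike that of $\mathcal S^{\mathbf k}$, the boundary of a general semialgebraic manifold $\mathcal M\subset\mathbb R^N$ has strata of many dimensions. We treat them all in the same way, using four parameters:

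- $u$ is the position along a stratum;
- $r$ is the height above that stratum;
- $y$ selects a normal direction;
- $\tau$ turns that direction, within $\mathcal M$, into a reference direction.

**Definition 3.1 (Patch).** Let $U\subset\mathbb R^m$ be a closed ball, which is a point if $m=0$. Let $\psi$ be a smooth semialgebraic embedding of a neighborhood of $U$ into $\partial\mathcal M$, and let $0<r_*\le\frac12$. A compact set $Z\subset\psi(U)$ is a *patch* if the following conditions hold.

1. The tube
$$T=\{\psi(u)+v\mid u\in U,\ v\perp\operatorname{im}\mathrm d_u\psi,\ \|v\|\le r_*\}$$
is a neighborhood of $Z$ in $\mathbb R^N$, and $u,v$ are well-defined Lipschitz functions on $T$.
2. There are finitely many continuous semialgebraic maps
$$W_i:U\times[0,r_*]\times[0,1]^N\times[0,1]\to\mathbb S^{N-1}$$
that are $\Lambda$-Lipschitz in the last variable for some $\Lambda\ge1$ and satisfy $W_i(u,r,y,\tau)\perp\operatorname{im}\mathrm d_u\psi$. We set
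$$H_i(u,r,y,\tau)=\psi(u)+rW_i(u,r,y,\tau).$$
3. The images of the $H_i$ cover $\mathcal M\cap T$. Moreover, $H_i(u,r,y,\tau)\in\mathcal M$ whenever $r>0$ and $\tau<1$.
4. For every connected component $\Omega$ of $\mathcal M\cap T$, there is a map $x_\Omega:U\times(0,r_*]\to\Omega$ with the following property. If the image of $H_i$ meets $\Omega$, then $H_i(u,r,y,0)=x_\Omega(u,r)$ for all $u$, $y$, and $r>0$.

**Lemma 3.2.** *The boundary of a semialgebraic manifold is a countable union of patches.*

This lemma is proved in Appendix A. We need two further standard facts [2, 16].

**(S1) Łojasiewicz's inequality.** If $f,g$ are continuous semialgebraic functions on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^p\le C|f|$ for some $p,C>0$. In particular, continuous semialgebraic maps on compact sets are Hölder continuous.

**(S2) Uniform monotonicity.** In a semialgebraic family of continuous curves $\gamma:[0,1]\to\mathbb R^N$, each coordinate is piecewise monotone with a uniformly bounded number of pieces. Hence $\ell(\gamma)\le C\max_t\|\gamma(t)\|$, where $C$ depends only on the family.

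Fix a patch. By condition 3, $\delta\circ H_i$ vanishes only where $r(1-\tau)$ does. Since $r\le\frac12$, (S1) yields an integer $\nu\ge1$ such that
$$\delta(H_i(u,r,y,\tau))\ge r^\nu\quad\text{whenever }\tau\le1-r. \tag{3.1}$$
By condition 1, there is a $C_0\ge1$ such that
$$\|u-u_b\|+r\le C_0\|H_i(u,r,y,\tau)-b\|\quad\text{for all }b=\psi(u_b)\in Z. \tag{3.2}$$

For fixed $i$, $y$, and $b=\psi(u_b)\in Z$, abbreviate
$$H(u,r,\tau)=H_i(u,r,y,\tau),\qquad A=\mathrm d_{u_b}\psi,\qquad w(\tau)=W_i(u_b,0,y,\tau).$$
The *conical model* of $H$ at $b$ is
$$P(u,r,\tau)=b+A(u-u_b)+r\,w(\tau).$$

**Lemma 3.3.** *There are $C>0$ and $0<\beta\le1$, depending only on the patch, with the following property. Along any line segment in $(u,r,\tau)$-space on which $\|u-u_b\|+r\le s$, both the maximum norm and the length of the curve $H-P$ are at most $Cs^{1+\beta}$.*

*Proof.* Let $\beta$ be a Hölder exponent for all the $W_i$. The bound on the norm follows from
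$$H-P=\bigl(\psi(u)-b-A(u-u_b)\bigr)+r\bigl(W_i(u,r,y,\tau)-W_i(u_b,0,y,\tau)\bigr)$$
and Taylor's theorem. As $i$, $y$, $u_b\in U$, and the endpoints of the segment vary, these curves form one semialgebraic family. Thus (S2) bounds their lengths. ∎

## 4. Almost Euclidean geometries

In this section, $\mathcal M$ is a connected semialgebraic manifold and $\omega$ is a slow gauge satisfying (1.1). We first construct, near one patch, a compact funnel in which travel is made slightly cheaper. We then show that it shortens every curve that comes too close to the patch. Finally, we combine countably many funnels.

### 4.1. Funnels

Fix a patch $Z$ and put $\eta(r)=\frac12\omega(r^\nu)$. The substitution $t=r^\nu$ in (1.1), together with monotonicity, gives
$$\sum_{j\ge1}\sqrt{\eta(2^{-j})}=\infty. \tag{4.1}$$
Let $R>0$ be so small that $2C_0R\le r_*$ and $B(b,2R)\subset T$ for all $b\in Z$.

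For $a=2^{-J}$, define a continuous increasing function $\Phi:[a,1]\to[0,\infty)$ as follows. It has $\Phi(a)=0$, and on each interval $[2^{-j},2^{1-j}]$, $1\le j\le J$, it is affine and increases by $\sqrt{\eta(2^{-j})}/(2\Lambda)$. Away from the breakpoints,
$$\Lambda\,r\,\Phi'(r)\le\sqrt{\eta(r)}. \tag{4.2}$$
By (4.1), we can choose $J$ so large that $a<R^2$ and $\Phi(R^2)\ge1$.

The *funnel* $E$ consists of all points $H_i(u,r,y,\tau)$ with
$$a\le r\le2C_0R\quad\text{and}\quad\tau\le\min\{\Phi(r),1-r\}. \tag{4.3}$$
It is a compact subset of $\mathcal M$ on which $\delta\le2C_0R$. At its lowest height $a$, it contains only the reference points $x_\Omega(u,a)$.

The next lemma says that reaching the bottom of the funnel costs less than the straight-line distance to the boundary.

**Lemma 4.1.** *If $R$ is sufficiently small, then there is a $0<c_0<R$ with the following property. Let $\rho:\mathcal M\to(0,1]$ be smooth, with $\rho\le1-\frac12\omega\circ\delta$ on $E$. Let $b=\psi(u_b)\in Z$, and let $z\in\mathcal M$ satisfy either $z\in E\cap B(b,2R)$ or $\|z-b\|=R$. If $\Omega$ is the component of $\mathcal M\cap T$ containing $z$, then*
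$$\operatorname{dist}_\rho\bigl(z,x_\Omega(u_b,a)\bigr)\le\|z-b\|-c_0.$$

*Proof.* Constants denoted by $C$ depend only on the patch, and in particular not on $R$ or $a$. Put $h=\|z-b\|\le2R<1$. Write $z=H_i(u,r,y,\tau)$, choosing parameters that satisfy (4.3) if $z\in E$. We keep $i$ and $y$ fixed and use the maps $H$ and $P$ of Section 3.

*Entering the funnel.* Set
$$\hat r=\max\{r,h^2\},\qquad\hat\tau=\min\{\tau,1-\hat r\}.$$
By (3.2), both $\|u-u_b\|$ and $\hat r$ are at most $C_0h$. The pair $(\hat r,\hat\tau)$ satisfies (4.3). If $z\in E$, this follows from the monotonicity of $\Phi$. If $h=R$, it follows from $\hat r\ge R^2$.

The image under $H$ of the segment from $(u,r,\tau)$ to $(u,\hat r,\hat\tau)$ lies in $\mathcal M$, by condition 3. Its image under $P$ has length at most $h^2+\Lambda\hat r^2$. By Lemma 3.3, this first move has length at most $Ch^{1+\beta}$.

*Descending.* For $0\le t\le1$, let
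$$u(t)=u_b+t(u-u_b),\qquad r(t)=\max\{t\hat r,a\},\qquad\tau(t)=\min\{\hat\tau,\Phi(r(t))\}.$$
Write $H(t)$ and $P(t)$ for the resulting curves. The parameters satisfy (4.3) throughout, so $H(t)$ joins $x_\Omega(u_b,a)$ to $H(u,\hat r,\hat\tau)$ within $E$. By (3.1),
$$\rho(H(t))\le1-\eta(r(t)). \tag{4.4}$$

Let $\hat h^2=\|A(u-u_b)\|^2+\hat r^2$. The bound on the first move and Lemma 3.3 give $\hat h=\|P(1)-b\|\le h+Ch^{1+\beta}$. Almost everywhere,
$$P'(t)=A(u-u_b)+r'(t)\,w(\tau(t))+r(t)\,(w\circ\tau)'(t).$$
These three terms are mutually orthogonal, because $w$ takes unit values in the fixed space $(\operatorname{im}A)^\perp$. The squared norms of the first two add up to at most $\hat h^2$. By (4.2), the third has norm at most $\hat r\sqrt{\eta(r(t))}$. Hence
$$\|P'(t)\|\le\hat h\sqrt{1+\eta(r(t))}.$$
Now use (4.4), the inequality $(1-\eta)\sqrt{1+\eta}\le1-\eta/2$, and the bound $r(t)\ge h^2/2$ for $t\ge\frac12$. We obtain
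$$\int_0^1\rho(H(t))\|P'(t)\|\,\mathrm dt\le\hat h\Bigl(1-\tfrac14\eta(h^2/2)\Bigr). \tag{4.5}$$

*The error of the model.* Split $[0,1]$ at the times when $t\hat r$ is one of $a,2a,4a,\dots$. Split it at most once more, where $\tau(t)$ reaches a positive value $\hat\tau$. On each piece, the parameters trace a line segment. If the piece has right endpoint $t_j$, then $\|u(t)-u_b\|+r(t)\le2C_0t_jh$ on it. Apart from two of them, the $t_j$ form a geometric sequence with ratio $2$, so $\sum_jt_j^{1+\beta}\le4$. By Lemma 3.3, the curve $H(t)-P(t)$ has total length at most $Ch^{1+\beta}$.

Since $\rho\le1$, adding this error and the first move to (4.5) yields
$$\operatorname{dist}_\rho\bigl(z,x_\Omega(u_b,a)\bigr)\le h-\tfrac14h\,\eta(h^2/2)+Ch^{1+\beta}.$$
As $\omega$ is slow, we can take $R$ so small that $Ch^\beta\le\frac18\eta(h^2/2)$ for all $0<h\le2R$. Finally, $h\ge h_0:=a/C_0$ in both cases, by (3.2) and $a<R$, respectively. Thus $c_0=\frac18h_0\,\eta(h_0^2/2)$ works. ∎

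### 4.2. Shortcuts

A funnel keeps nearly minimizing curves away from its patch. It continues to do so after sufficiently small further changes of the metric.

**Proposition 4.2.** *Let $Z$ be a patch and $s>0$. There are $c>0$ and a smooth function $0\le\varphi\le\omega\circ\delta$ on $\mathcal M$, with compact support in $\{\delta<s\}$, such that the following holds. Suppose that $\rho:\mathcal M\to(0,1]$ is smooth and*
$$\rho\le1-\varphi\ \text{ on }\mathcal M,\qquad\rho\ge1-c\ \text{ on }\{\delta<s\}\setminus\operatorname{supp}\varphi. \tag{4.6}$$
*Let $\gamma$ be a curve in $\mathcal M$ from $p$ to $q$, where $\delta(p),\delta(q)\ge s$. If $\gamma$ comes within Euclidean distance $c$ of $Z$, then*
$$\ell_\rho(\gamma)\ge\operatorname{dist}_\rho(p,q)+2c.$$

*Proof.* Take $R$, $E$, and $c_0$ as in Lemma 4.1, with $(2C_0+1)R<s$, and set $c=c_0/5$. Choose a smooth $0\le\varphi\le\omega\circ\delta$ such that $\varphi\ge\frac12\omega\circ\delta$ on $E$. We may take its support to be compact and contained in the open set of points at intrinsic Euclidean distance less than $c$ from $E$. Then $\delta<s$ on the support.

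Let $z_*$ be a point of $\gamma$ and $b=\psi(u_b)\in Z$, with $\|z_*-b\|\le c$. Follow $\gamma$ from $z_*$ in each direction until it first meets $\operatorname{supp}\varphi$ or the sphere $\partial B(b,R)$. This happens because $p$ and $q$ lie outside $B(b,R)$. Call the resulting points $z_\pm$ and put $h_\pm=\|z_\pm-b\|\le R<1$. By (4.6), the arc from $z_*$ to $z_\pm$ has $\rho$-length at least
$$(1-c)(h_\pm-c)\ge h_\pm-2c.$$

If $z_\pm\in\operatorname{supp}\varphi$, join it to $E$ by a curve in $\mathcal M$ of length less than $c$. These curves and the arc from $z_-$ to $z_+$ form a connected subset of $\mathcal M\cap B(b,2R)$. They therefore lie in a single component $\Omega$ of $\mathcal M\cap T$. Whether $z_\pm$ is in the support or on the sphere, Lemma 4.1 gives
$$\operatorname{dist}_\rho\bigl(z_\pm,x_\Omega(u_b,a)\bigr)\le c+(h_\pm+c)-5c=h_\pm-3c.$$
Both estimates involve the same point $x_\Omega(u_b,a)$. So the $\rho$-length of the arc from $z_-$ to $z_+$ exceeds $\operatorname{dist}_\rho(z_-,z_+)$ by at least $2c$. ∎

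### 4.3. Geodesic connectedness

We can now prove the main result.

**Theorem 4.3 (Almost Euclidean geometries).** *Let $\mathcal M\subset\mathbb R^N$ be a connected semialgebraic manifold, let $\omega$ be a slow gauge satisfying (1.1), and let $s>0$. There is a smooth function $\rho$ on $\mathcal M$ with*
$$1-\omega(\delta(x))\le\rho(x)\le1\quad\text{for all }x,\qquad\rho=1\ \text{ on }\{\delta\ge s\},$$
*such that any two points of $\mathcal M$ are joined by a minimizing geodesic of the metric $\rho^2\langle\cdot,\cdot\rangle$.*

*Proof.* We may assume that $\omega(t)\to0$ as $t\to0$. Otherwise, replace $\omega(t)$ by $\min\{\omega(t),1/\log(3+1/t)\}$, which is again a slow gauge satisfying (1.1).

By Lemma 3.2, there is a sequence of patches $Z_1,Z_2,\dots$ such that every point of $\partial\mathcal M$ lies in $Z_n$ for infinitely many $n$. Inductively, choose $0<s_n\le s/n$ such that
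$$s_n<\min_{\operatorname{supp}\varphi_j}\delta\quad\text{and}\quad\omega(s_n)\le c_j\qquad\text{for all }j<n,$$
and let $\varphi_n,c_n$ be given by Proposition 4.2 for $Z_n,s_n$. The supports of the $\varphi_n$ are disjoint and locally finite in $\mathcal M$. Hence
$$\rho=1-\sum_{n\ge1}\varphi_n$$
is smooth and satisfies the stated bounds. It also satisfies (4.6) for every $n$: the earlier functions vanish on $\{\delta<s_n\}$, and the later ones are at most $c_n$.

Fix $p,q\in\mathcal M$ and take curves $\gamma_j$ from $p$ to $q$ with $\ell_\rho(\gamma_j)\to\operatorname{dist}_\rho(p,q)$. Their Euclidean lengths are bounded, since $\rho\ge\frac12$. Parameterize them on $[0,1]$ with constant speed. By the Arzelà–Ascoli theorem, we may assume that they converge uniformly to a curve $\gamma$ in $\overline{\mathcal M}$.

Suppose that $\gamma$ contains a point $b\in\partial\mathcal M$. Choose $n$ with $b\in Z_n$ and $s_n\le\min\{\delta(p),\delta(q)\}$. For all large $j$, the curve $\gamma_j$ comes within $c_n$ of $b$. Proposition 4.2 then gives $\ell_\rho(\gamma_j)\ge\operatorname{dist}_\rho(p,q)+2c_n$, a contradiction.

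Thus $\gamma$ lies in $\mathcal M$. By lower semicontinuity of length, it realizes the distance. Up to reparameterization, it is therefore a minimizing geodesic. ∎

Connected components of semialgebraic sets are semialgebraic. Taking a small constant gauge gives the following result.

**Corollary 4.4 (Tensors of any rank).** *Let $\mathcal M$ be $\mathcal S^{\mathbf k}$, or a connected component of the real smooth locus of any of its secant varieties. For every $\varepsilon>0$, there is a geodesically connected metric on $\mathcal M$ that is conformal to the Euclidean one and has distortion at most $1+\varepsilon$.*

The same conclusion holds for the components of the manifolds of fixed matrix rank, multilinear rank, or tensor train rank.

**Remark 4.5.** Without semialgebraicity, even finite distortion can be impossible. Join the two quadrants $\{|x|>|y|\}\subset\mathbb R^2$ by disjoint, thin, winding corridors. Place the $n$th corridor in $B(0,2^{-n})$, and let the infimal length of its crossings lie between $n2^{-n}$ and $2n2^{-n}$. In the resulting connected open set, any two points with $|x|\ge|y|$ and norm at most $t$ are at intrinsic distance at most $2t$, as one sees by using corridors with $n\to\infty$.

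Suppose $\|v\|\le\|v\|_g\le L\|v\|$. For small $t$, a minimizing $g$-geodesic from $(-t,0)$ to $(t,0)$ must cross a corridor with $n>2L$. This crossing has $g$-length at least $n2^{-n}$, but its endpoints are at $g$-distance at most $2L\,2^{-n}$. So no such geodesic exists.

## 5. The optimal rate of decay

We now show that (1.1) cannot be weakened, even for metrics that are not conformal to the Euclidean one. The gauge in the next theorem need not be slow.

**Theorem 5.1 (Lower bound).** *Let $\Sigma\subset\mathbb S^{N-1}$ be a connected smooth submanifold of intrinsic diameter greater than $\pi$, and let $\mathcal M=\mathbb R_{>0}\cdot\Sigma$. Let $\omega$ be a gauge with $\int_0^1\sqrt{\omega(t)}\,\mathrm dt/t<\infty$. If a Riemannian metric $g$ on $\mathcal M$ has relative error at most $\omega(\|x\|)$ at every $x$, then it is not geodesically connected.*

*Proof.* Fix $\theta_\pm\in\Sigma$ at angular distance $\Theta>\pi$. Let $Q\ge8$ be a constant to be chosen later. Since $\omega(t)\to0$ as $t\to0$, we can take $R$ so small that $8\omega(4R)\le\frac12$. Suppose that a minimizing $g$-geodesic $\gamma$ joins $R\theta_-$ and $R\theta_+$. We bound the angle it can sweep.

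*Lengths of subarcs.* Let $\sigma$ be a subarc of $\gamma$ whose endpoints have norms $\lambda,\mu\le t$. Comparing it with curves that pass close to the origin shows that its $g$-length is at most $(1+\omega(t))(\lambda+\mu)\le3t$. Its Euclidean length is then at most $6t$, so it lies in $B(0,4t)$. Consequently,
$$\ell(\sigma)\le\frac{1+\omega(4t)}{1-\omega(4t)}(\lambda+\mu)\le\lambda+\mu+8t\,\omega(4t). \tag{5.1}$$

Let $z$ be a point of $\gamma$ of least norm $c>0$. Put $R_j=2^{-j}R$, and let $J\ge0$ be the least index with $R_J\le Qc$. Then $R_J\ge c$. For $0\le j\le J$, let $x_j^\pm$ be the first point of norm $R_j$ on the way from $R\theta_\pm$ to $z$.

*The outer parts.* Fix a sign and an index $j<J$. Apply (5.1) to the arc from $x_j^\pm$ to $z$. Its part after $x_{j+1}^\pm$ has length at least $R_j/2-c$. So the arc from $x_j^\pm$ to $x_{j+1}^\pm$ has length at most $R_j(\frac12+e_j)$, where
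$$e_j=\frac{2c}{R_j}+8\omega(4R_j)<1.$$
Let $\Theta_j$ be the angular distance between these two points. By (2.1),
$$2\sin^2\bigl(\tfrac12\min\{\Theta_j,\pi\}\bigr)\le e_j+e_j^2\le2e_j<2.$$
Hence $\Theta_j<\pi$ and $\Theta_j\le\pi\sin(\Theta_j/2)\le\pi\sqrt{e_j}$. Using $R_j>2^{J-1-j}Qc$, we find
$$\sum_{j<J}\Theta_j\le\frac{16}{\sqrt Q}+9\sum_{j\ge0}\sqrt{\omega(4R_j)}\le\frac{16}{\sqrt Q}+13\int_0^{8R}\sqrt{\omega(t)}\,\frac{\mathrm dt}t.$$

*The inner part.* Let $\Theta_*$ be the angular distance between $x_J^-$ and $x_J^+$. Applying Lemma 2.1 and (5.1) to the arc between them gives
$$c(\Theta_*-\pi)<8R_J\,\omega(4R_J)\le8Qc\,\omega(4R).$$

The triangle inequality in $\Sigma$ now yields
$$\Theta\le\pi+\frac{32}{\sqrt Q}+8Q\,\omega(4R)+26\int_0^{8R}\sqrt{\omega(t)}\,\frac{\mathrm dt}t.$$
Choose $Q$ so that $32/\sqrt Q<\Theta-\pi$. The inequality is then false for all sufficiently small $R$. For those $R$, no minimizing geodesic joins $R\theta_-$ and $R\theta_+$. ∎

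By (2.2), the theorem applies to $\mathcal S^{\mathbf k}$ when $K\ge5$. Together with Theorem 4.3, this gives an exact criterion.

**Corollary 5.2.** *Let $K\ge5$ and let $\omega$ be a slow gauge. The following statements are equivalent.*

1. *The manifold $\mathcal S^{\mathbf k}$ has a geodesically connected Riemannian metric with relative error at most $\omega(\|x\|)$.*
2. *Every connected semialgebraic manifold has a geodesically connected metric that is conformal to the Euclidean one, with relative error at most $\omega(\delta(x))$.*
3. *The integral $\int_0^1\sqrt{\omega(t)}\,\mathrm dt/t$ diverges.*

*In particular, if $p>0$ and $\omega(t)=\log^{-p}(1/t)$ near $0$, then these statements hold if and only if $p\le2$.*

In this sense, the single missing point of a manifold of rank-1 tensors is already the worst case among all semialgebraic boundaries.

## Appendix A. Proofs of the semialgebraic results

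Besides (S1), (S2), cell decomposition, and triangulation, we use the following results. A set of negative dimension is empty.

**(S3) Dimension** [2, Sections 2.8–2.9; 16]. A semialgebraic set is a finite union of images of open cubes under smooth semialgebraic embeddings. If $X\ne\emptyset$ is semialgebraic, then $\dim(\overline X\setminus X)<\dim X$. A semialgebraic map on an open subset of $\mathbb R^m$ is continuous outside a set of dimension less than $m$.

**(S4) Hardt's triviality theorem** [2, Theorem 9.3.2]. The target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each piece, the map is semialgebraically homeomorphic to the projection of a product.

**(S5) The Yomdin–Gromov theorem for families** [13, Section 5]; see also [1, 17]. Let $(Y_p)_{p\in\mathcal B}$ be a uniformly bounded semialgebraic family of nonempty subsets of $\mathbb R^N$. There are finitely many semialgebraic maps $w_i:\mathcal B\times(0,1)^N\to\mathbb R^N$, Lipschitz in the second argument uniformly in $p$, such that
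$$Y_p=\bigcup_iw_i\bigl(p,(0,1)^N\bigr).$$
Here we have added dummy variables to the usual $C^1$ charts. No continuity in $p$ is asserted.

### A.1. Generic continuity

A *band* is a set
$$\mathcal B=\{(u,r)\mid u\in V,\ 0<r<f(u)\},$$
where $V\subset\mathbb R^m$ is open and semialgebraic, and $f$ is positive, continuous, and semialgebraic. The next result is an equicontinuous version of the classical wing lemma; compare [9].

**Lemma A.1.** *Let $I$ be a closed unit cube. Let $W:\mathcal B\times I\to\mathbb R^N$ be bounded, semialgebraic, and uniformly Lipschitz in $q\in I$. Set $W(u,0,q)=\lim_{r\to0}W(u,r,q)$. Then every $u\in V$ outside a semialgebraic set of dimension less than $m$ has a neighborhood $U$ such that $W$ is continuous on $U\times[0,r_*]\times I$ for some $r_*>0$.*

*Proof.* The limits exist by monotonicity. The extended map is semialgebraic and uniformly Lipschitz in $q$. For $q\in I$, let $\Delta_q\subset\mathcal B\cup(V\times\{0\})$ be the set of discontinuities of $W(\cdot,\cdot,q)$.

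By (S3), $\dim(\Delta_q\cap\mathcal B)\le m$. The closure of this set thus meets $V\times\{0\}$ in dimension less than $m$. At every other point $(u,0)$, the set of cluster values of $W(\cdot,\cdot,q)|_{\mathcal B}$ is connected, being a nested intersection of compact connected sets.

These cluster values also give points in the frontier of the graph of $W(\cdot,\cdot,q)|_{\mathcal B}$, and this frontier has dimension at most $m$. So, outside a further set of dimension less than $m$, the cluster set is finite, and hence a single point. The extension is continuous at such a point $(u,0)$. Therefore $\dim(\Delta_q\cap\{r=0\})<m$.

The set $\Delta=\bigcup_{q\in I}\Delta_q$ is semialgebraic. By the Lipschitz property, it is already the union over the rational $q$. It follows that $\Delta\cap\mathcal B$ has measure zero in $\mathbb R^{m+1}$ and that $\Delta\cap\{r=0\}$ has measure zero in $\mathbb R^m$. Their dimensions are thus at most $m$ and $m-1$, respectively. By (S3),
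$$\dim(\overline\Delta\cap\{r=0\})<m.$$
Near any point $(u,0)\notin\overline\Delta$, all the maps $W(\cdot,\cdot,q)$ are continuous. Joint continuity follows from the Lipschitz property. ∎

### A.2. Proof of Lemma 3.2

We show by induction on the dimension that every semialgebraic subset of $\partial\mathcal M$ is covered by countably many patches. By (S3), it suffices to take a smooth semialgebraic embedding $\psi:(0,1)^m\to\partial\mathcal M$ and to cover its image up to a semialgebraic set of dimension less than $m$.

*Separating the branches.* Consider
$$Y=\{(u,r,w)\in(0,1)^m\times(0,1)\times\mathbb S^{N-1}\mid w\perp\operatorname{im}\mathrm d_u\psi,\ \psi(u)+rw\in\mathcal M\}.$$
Apply (S4) to the projection onto $(u,r)$, and refine the resulting partition to a cylindrical cell decomposition. Outside a set of dimension less than $m$, the cube $(0,1)^m$ is then a finite union of open cells $V$. Each of them carries a band $\mathcal B$ over which $Y$ is a product $\mathcal B\times F$.

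Fix such a band and a connected component $F_0$ of $F$. Let $Y^0_{u,r}\subset\mathbb S^{N-1}$ be the part of the fiber over $(u,r)$ that corresponds to $F_0$. A base point of $F_0$ gives a section $\sigma(u,r)\in Y^0_{u,r}$.

*Constructing the maps $W_i$.* Apply (S5) to the family $Y^0_{u,r}$, and extend the resulting maps $w_i(u,r,\cdot)$ continuously to $[0,1]^N$. Let $o$ be the center of this cube.

A triangulation of $F_0$ provides a semialgebraic family of paths in $F_0$ from the base point to every other point. Namely, follow a fixed semialgebraic path to the barycenter of the open simplex containing that point, and then a segment. Through the trivialization, we obtain a semialgebraic family of paths
$$\kappa_i(u,r,\cdot):[0,1]\to Y^0_{u,r}\quad\text{from }\sigma(u,r)\text{ to }w_i(u,r,o).$$
By (S2), the length in the 1-norm of an initial part of such a path is uniformly bounded. It is also a semialgebraic function, being a sum of boundedly many absolute coordinate increments. After reparameterizing proportionally to this length, we may assume that the paths are uniformly Lipschitz. Define
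$$W_i(u,r,y,\tau)=\begin{cases}\kappa_i(u,r,2\tau),&0\le\tau\le\frac12,\\[2pt] w_i\bigl(u,r,\,o+(2\tau-1)(y-o)\bigr),&\frac12\le\tau\le1.\end{cases}$$
These maps are semialgebraic, are uniformly Lipschitz in $(y,\tau)$, and take values in the unit normal vectors. For $\tau<1$, their values lie in $Y^0_{u,r}$. For $\tau=1$, they cover $Y^0_{u,r}$. For $\tau=0$, they equal $\sigma(u,r)$. We collect these maps over the finitely many components of $F$.

*Choosing the patches.* Apply Lemma A.1 to every $W_i$, and let $u_0\in V$ lie outside the exceptional sets. Choose a closed ball $U$ around $u_0$ and $0<r_*\le\frac12$ so small that:

- $U\times(0,r_*]\subset\mathcal B$;
- every $W_i$ is continuous for $(u,r)\in U\times[0,r_*]$;
- the tubular neighborhood theorem applies on a neighborhood of $T$.

Let $Z$ be the image under $\psi$ of the concentric ball of half the radius. Conditions 1 and 2 of Definition 3.1 hold by these choices.

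Since $\psi(U)$ is disjoint from $\mathcal M$, the tube coordinates and the trivialization identify $\mathcal M\cap T$ with $U\times(0,r_*]\times F$. This gives condition 3. It also shows that the components $\Omega$ of $\mathcal M\cap T$ correspond to those of $F$. If a point $H_i(u,r,y,\tau)$ lies in $\Omega$, then decreasing $\tau$ joins it to $H_i(u,r,y,0)$ within $\mathcal M\cap T$. So $W_i$ was built from the component of $F$ that corresponds to $\Omega$. Condition 4 therefore holds with
$$x_\Omega(u,r)=\psi(u)+r\sigma(u,r),$$
where $\sigma$ is the section chosen for that component.

Countably many of the smaller balls cover all nonexceptional points $u_0$. This completes the induction. ∎
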